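# Payoff-Based Dynamics with Minimal Memory for Weakly Acyclic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marden, Young, Arslan, and Shamma showed that players who observe only their own payoffs can learn a pure Nash equilibrium of any weakly acyclic game, with long-run probability arbitrarily close to one. Their rules store payoffs or averages of payoffs. We obtain the same guarantee with $2k$ states for a player with $k$ actions: a baseline action and one bit. The rule tolerates additive i.i.d. noise whose upper tail has all exponential moments. For $k\ge3$, the number $2k$ is exactly optimal, even without noise, among rules that are shared by all players and work from every initial state. Under the same noise condition, $8k$ states suffice for a larger class of games, which also contains every two-player or interdependent game with a pure equilibrium. In the interdependent case the rule selects a pure equilibrium of maximum total utility. The guarantees concern long-run behavior under suitably chosen parameters. We do not bound convergence times.

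**Key words.** learning in games, weakly acyclic games, finite automata, noisy payoffs

**AMS subject classifications.** 91A26, 91A10, 60J10

## 1. Introduction

An agent in a distributed control system often knows little beyond its own performance. A router can measure a delay without knowing which other routers caused it. Such an agent faces two further difficulties: its measurements are noisy, and its memory is limited. The two appear to conflict, because the usual remedy for noise is to accumulate many measurements. This paper asks how much memory the agents need in order to reach an equilibrium.

The starting point is the work of Marden, Young, Arslan, and Shamma [10]. Their Theorem 3.2 shows that, in a weakly acyclic game, a payoff-based rule can make the long-run probability of a pure Nash equilibrium exceed any $p<1$. Each player stores an action and an exact payoff. Their Theorem 3.4 allows additive i.i.d. noise of mean zero. There each player keeps a clock and averages its payoffs over long phases.

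Later work enlarged the class of games and refined the outcome. Young's trial and error learning [14] covers interdependent games that have a pure equilibrium. Pradelski and Young [11] select, in those games, an equilibrium of maximum total utility. Both use exact stored payoffs. Yongacoglu et al. [13] introduced generalized weakly acyclic games. Some restriction is unavoidable, since no payoff-based rule works in every game with a pure equilibrium [2]. Regret testing [5, 7] reaches mixed equilibria by means of long samples.

For noisy payoffs, Taupin, Leturc, and Le Martret [12] extend [11] by averaging and quantizing bounded random payoffs. Their noise may depend on the action profile, which ours may not. Chasparis [3] treats weakly acyclic games with small bounded noise, using real-valued strategies and aspiration levels. All of these payoff-based rules keep numerical records of past payoffs. Babichenko [1] does count automaton states, but for players who know their utility functions and observe the others' actions.

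We show that no numerical record is needed, and we determine the minimal memory for weakly acyclic games. Call noise *light-tailed* if its upper tail has all exponential moments. Zero noise, bounded noise, and Gaussian noise qualify. For a player with $k$ actions we prove the following.

- Under light-tailed noise, $2k$ states suffice in every weakly acyclic game (Theorem 3.1). The count does not depend on the payoffs, the number of players, the noise level, or $p$. Only the transition probabilities are tuned.
- For $k\ge3$, fewer states do not suffice, even without noise, if all players use the same automaton and must succeed from every initial state (Theorem 4.1).
- Under light-tailed noise, $8k$ states suffice in all *trap-free* games. This class contains the generalized weakly acyclic games and all two-player or interdependent games with a pure equilibrium. In the interdependent case the same rule achieves the equilibrium selection of [11] (Theorem 3.2).

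For completeness we also cover arbitrary additive i.i.d. noise in trap-free games, using a counter whose length depends on the game, the noise, and $p$ (Theorem 3.4).

Several ingredients are borrowed. Resampling an action when dissatisfied comes from regret testing [5]. Moods, the spreading of discontent, and payoff-dependent acceptance come from [14, 11]. Exponential response functions are familiar from log-linear learning [9]. Hellman and Cover [8, 4] introduced the use of rare, informative observations to drive a finite memory. The counter in subsection 3.3 and the argument in subsection 4.2 are adaptations of theirs.

Section 2 fixes the model. Section 3 gives the dynamics, and section 4 gives the lower bounds. Sections 5 and 6 contain examples and closing remarks. An appendix records the facts about stationary flows used in the proofs.

## 2. Background

### 2.1. Finite strategic-form games

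A game $G$ has players $1,\dots,n$. Player $i$ has a finite action set $\mathcal A_i$ of size $k_i\ge2$ and a utility $U_i:\mathcal A\to\mathbb R$, where $\mathcal A=\prod_i\mathcal A_i$. Player $i$ is *satisfied* at $a$ if $U_i(a)\ge U_i(c,a_{-i})$ for all $c\in\mathcal A_i$.

An *equilibrium* always means a pure Nash equilibrium, that is, a profile at which everyone is satisfied. It is *efficient* if it maximizes $W=\sum_iU_i$ among equilibria.

A *face* is a set $F=\{a:a_i=b_i\text{ for all }i\in C\}$, where $C$ is a set of players. We call the members of $C$ the *fixed* players of $F$.

**2.1.1. Weakly acyclic games.** A *better reply* is a change of action by one player that strictly raises that player's utility. A game is *weakly acyclic* if better replies lead from every profile to an equilibrium. It is *generalized weakly acyclic* [13] if an equilibrium can be reached from every profile by moves in which unsatisfied players change actions arbitrarily and satisfied players stay put.

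**2.1.2. Interdependent games.** A game is *interdependent* [14] if, on every face other than $\mathcal A$ and the singletons, some fixed player has nonconstant utility. Games with generic payoffs have this property.

**2.1.3. Trap-free games.** Call a face *sealed* if each of its fixed players has constant utility on it and is satisfied at all its profiles. In particular, $\mathcal A$ is sealed. A game is *trap-free* if every sealed face contains an equilibrium.

**Proposition 2.1.** *Weakly acyclic and generalized weakly acyclic games are trap-free. So is every two-player or interdependent game that has an equilibrium.*

*Proof.* A path on which only unsatisfied players move cannot leave a sealed face. This proves the first assertion.

A sealed singleton is an equilibrium, and an interdependent game has no sealed faces other than singletons and $\mathcal A$. With two players, any remaining sealed face has exactly one fixed player. A best reply of the other player then gives an equilibrium in that face. □

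### 2.2. Repeated games

In period $t$ the players choose a profile $a(t)$, and player $i$ observes only
$$y_i(t)=U_i(a(t))+\nu_i(t).$$
The vectors $\nu(t)\in\mathbb R^n$ are i.i.d. and independent of the players' randomizations. Their coordinates may be correlated and may have different laws.

The noise is *light-tailed* if $M_i(s):=\mathbf E\,e^{s\nu_i}<\infty$ for all $i$ and all $s\ge0$. In that case put
$$H(s)=\max_{i,a}\ \max\Big\{e^{2sU_i(a)}M_i(2s),\ \frac1{e^{sU_i(a)}M_i(s)}\Big\}.$$
By the Cauchy–Schwarz inequality, $H(s)\ge1$ and
$$H(s)^{-1}\le e^{sU_i(a)}M_i(s)\le H(s).\tag{2.1}$$

Each player is an *automaton* with a finite state set $Z$. In state $z$ it plays action $a$ with probability $\sigma(z,a)$. After observing $y$, it moves to $z'$ with probability $Q(z,a,y;z')$. Neither $\sigma$ nor $Q$ depends on time, and different players randomize independently. Private coin tosses within a period require no extra states, since they can be averaged into $Q$ conditionally on $(z,a)$.

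The players *$p$-learn* a set $E\subseteq\mathcal A$ if, from every joint initial state,
$$\liminf_{t\to\infty}\Pr[a(t)\in E]\ge p.$$

## 3. Payoff-based learning algorithms

The dynamics have an exploration rate $\epsilon>0$ and a sensitivity $\beta$. Throughout this section,
$$\delta=\epsilon^3,\qquad\theta=e^{-\sqrt\beta},\qquad\psi(y)=\min\{1,\epsilon e^{\beta y}\}.$$

### 3.1. One-bit dynamics for weakly acyclic games

Player $i$ stores a baseline action $b_i$ and a mood $m_i\in\{0,1\}$, for a total of $2k_i$ states. Steps 2–4 are performed in every period.

1. **Initialization:** The state is arbitrary.
2. **Action selection:** With probability $\epsilon$ the player runs a *trial* and plays a uniformly random action. With probability $\epsilon$ it runs a *control* and plays $b_i$. Otherwise it plays $b_i$ and runs neither.
3. **Mood update:** After a trial it sets $m_i=1$ with probability $\theta\psi(y_i)$. After a control it sets $m_i=0$ with probability $\psi(y_i)$.
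4. **Baseline update:** If its mood was 1 at the start of the period, then with probability $\delta$ it redraws $b_i$ uniformly from $\mathcal A_i$.

Trials and controls push the mood in opposite directions. To first order, noise multiplies both forces by $M_i(\beta)$, so it drops out of their ratio. The factor $\theta$ resolves ties in favor of the baseline.

**Theorem 3.1.** *For every weakly acyclic game $G$ and every $p<1$ there is a constant $K$ with the following property. Under any light-tailed noise, the one-bit dynamics $p$-learn the set of equilibria whenever*
$$\beta\ge K,\qquad 0<\epsilon\le e^{-\beta}H(\beta)^{-2}.\tag{3.1}$$

In this section, $f\lesssim g$ and $f=O(g)$ mean that $|f|$ is at most a constant times $g$ once $\beta$ is large. In subsections 3.1 and 3.2, both the constant and the threshold for $\beta$ depend only on $G$. We write $f\asymp g$ if $f\lesssim g\lesssim f$.

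The proof rests on two claims.

**Claim 3.1.** *Condition on the joint state and on player $i$'s choices in step 2. If the profile played is then $a$ with probability at least $1-n\epsilon$, then for $s\ge0$,*
$$\mathbf E\min\{e^{sy_i},1/\epsilon\}=e^{sU_i(a)}M_i(s)\big(1+O(\epsilon H(s)^2)\big).$$

*Proof.* For $w\ge0$ we have $w-\epsilon w^2\le\min\{w,1/\epsilon\}\le w$. Removing the truncation therefore changes the expectation by at most $\epsilon H(s)$. Replacing the profile played by $a$ changes it by at most $n\epsilon H(s)$. Now use the lower bound in (2.1). □

Whatever it measures, a player has positive probability of keeping its state, of changing only its mood, and, in mood 1, of moving to any baseline. The joint chain is therefore irreducible and aperiodic. Let $\mu$ be its stationary distribution.

**Claim 3.2.** *Let $q=\mu(m_i=1\mid b)$, where $b$ is the baseline profile. Then $q\asymp\theta$ if $i$ is satisfied at $b$, and $q\asymp1$ otherwise.*

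*Proof.* Let $P^\uparrow$ and $P^\downarrow$ be the probabilities that $m_i$ moves from 0 to 1 and from 1 to 0. They depend only on $b$, because moods do not affect the current actions. By Claim 3.1 and (3.1),
$$P^\uparrow=\epsilon^2\theta M_i(\beta)\frac1{k_i}\sum_ce^{\beta U_i(c,b_{-i})}\big(1+O(e^{-\beta})\big),$$
$$P^\downarrow=\epsilon^2M_i(\beta)e^{\beta U_i(b)}\big(1+O(e^{-\beta})\big).$$

The stationary probability of leaving $b$ in one period is at most $n\delta\mu(b)$. The probability of entering $b$ is the same. Balancing the entries to and exits from the event $\{b,\ m_i=1\}$ thus gives
$$(1-q)P^\uparrow-qP^\downarrow=O(\delta).\tag{3.2}$$
Since $\delta/P^\downarrow\lesssim\epsilon H(\beta)\le e^{-\beta}$, it follows that
$$q=\frac{\theta S}{1+\theta S}+O(e^{-\beta}),\qquad S=\frac1{k_i}\sum_ce^{\beta[U_i(c,b_{-i})-U_i(b)]}.\tag{3.3}$$
If $i$ is satisfied, then $1/k_i\le S\le1$, and so $q\asymp\theta$. Otherwise $S$ grows exponentially in $\beta$, at a rate determined by $G$, and $\theta S\to\infty$. □

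*Proof of Theorem 3.1.* Consider the baseline profile, with transition rates as defined in the appendix. Every total exit rate is at most $n$. By Claim 3.2, the exit rate from an equilibrium is $O(\theta)$, whereas a better reply by player $i$ has rate at least
$$\mu(m_i=1\mid b)\,(1-\delta)^{n-1}/k_i\gtrsim1.$$
Weak acyclicity and Lemma A.1 show that the baseline is an equilibrium with stationary probability $1-O(\theta)$. The profile played differs from the baseline with probability at most $n\epsilon$. The law of the state converges to $\mu$ from every start, which proves the theorem. □

### 3.2. Three-bit dynamics for trap-free games

In a general trap-free game, a satisfied player may have to move before an equilibrium can be reached. It must therefore notice that others are still searching, although it cannot remember a payoff. We let searching players oscillate with period two. A player who runs trials and controls in alternate periods then detects the oscillation with its mood bit.

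Identify $\mathcal A_i$ with the integers modulo $k_i$. Player $i$ stores a baseline $b_i$, a private parity $h_i\in\{0,1\}$, and a status: *calm*, *waiting*, or *sliding*. A calm player also has a mood $m_i\in\{0,1\}$. This makes $8k_i$ states. There is one more parameter, $\gamma\ge0$.

1. **Initialization:** The state is arbitrary. In particular, parities need not agree.
2. **Action selection:** A waiting player plays $b_i$, and a sliding player plays $b_i+h_i$. A calm player runs a test with probability $\epsilon$. The test is a trial if $h_i=1$ and a control if $h_i=0$. A calm player plays a uniformly random action in a trial and plays $b_i$ otherwise.
3. **Mood update:** As in subsection 3.1.
4. **Revision:** The player makes at most one of the following revisions, according to its state at the start of the period.
   - *Release.* A calm player in mood 1 becomes waiting with probability $\delta$.
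   - *Step.* A waiting player becomes sliding with baseline $b_i$ or $b_i-1$. A sliding player becomes waiting with baseline $b_i$ or $b_i+1$. Each option has probability $\delta/\beta$.
   - *Settlement.* A waiting player becomes calm, in mood 0, with probability $\delta\beta^{-2}\min\{e^{\gamma y_i},1/\epsilon\}$.
   - *Slip.* Any player slips with probability $\delta$.
5. **Parity update:** The player flips $h_i$ unless it slipped.

**Theorem 3.2.** *For every game $G$ and every $p<1$ there is a constant $K$ with the following property. Suppose that the noise is light-tailed, that (3.1) holds, and that $\beta\ge H(\gamma)^{2n}$.*

(a) *If $G$ is trap-free, the three-bit dynamics $p$-learn the set of equilibria.*

(b) *If $G$ is interdependent and has an equilibrium, and $\gamma\ge K$, they $p$-learn the set of efficient equilibria.*

For the most common noise models, a single parameter suffices.

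**Corollary 3.3.** *Set $\beta=(\log(1/\epsilon))^{1/3}$ and $\gamma=(\log\beta)^{1/3}$. Suppose that, for some constant $C$, we have $M_i(s)\le e^{Cs^2}$ for all $i$ and all $s\ge1$. This covers zero, bounded, and Gaussian noise. Then, for each game covered by Theorem 3.1 or 3.2 and each $p<1$, the corresponding conclusion holds for all sufficiently small $\epsilon$.*

*Proof.* If $\kappa$ is a median of $\nu_i$, then $M_i(s)\ge e^{s\kappa}/2$. Hence $\log H(s)\le C's^2$ for $s\ge1$ and some $C'$. Since $\epsilon=e^{-\beta^3}$ and $\beta=e^{\gamma^3}$, all the parameter conditions hold for small $\epsilon$. □

We turn to the proof of Theorem 3.2. Whatever it measures, each player can travel between any two of its states and can also keep its state by slipping. The joint chain is again irreducible and aperiodic, with stationary distribution $\mu$.

A *configuration* $z$ lists the baselines and statuses, omitting moods and parities. Let $\pi$ be its law under $\mu$. For $h\in\{0,1\}^n$ define the profile $x(h)$ by $x_i(h)=b_i+h_i$ for sliding players and $x_i(h)=b_i$ for the others. This is the profile played when no one runs a trial. Write $\bar h$ for the complement of $h$. The *cell* of $z$ is $X(z)=\{x(h):h\in\{0,1\}^n\}$. Put
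$$w_i(z)=\max_{x\in X(z)}U_i(x).$$

A calm player $i$ is *alarmed* at $z$ if
$$U_i(c,x_{-i}(\bar h))>U_i(x(h))\quad\text{for some }h\text{ and }c.$$
Suppose that $i$ is calm and not alarmed. Taking $c=b_i$ and exchanging $h$ with $\bar h$ gives
$$U_i(x(\bar h))=U_i(x(h))\quad\text{for all }h.\tag{3.4}$$
It follows that $i$ is satisfied throughout the cell. If the cell is a single profile, being alarmed is the same as being unsatisfied.

Finally, put
$$\Gamma=H(\gamma),\qquad\zeta=\Gamma/\beta,\qquad\lambda_i(u)=e^{\gamma u}M_i(\gamma)/\beta.$$
For every value $u$ of $U_i$,
$$(\beta\Gamma)^{-1}\le\lambda_i(u)\le\zeta,\qquad\beta^{-1}\le\zeta\le\beta^{-1/2}.\tag{3.5}$$

**Claim 3.3.** *The rates out of a configuration $z$ are as follows.*

(a) *Each step has rate $\asymp1/\beta$.*

(b) *The settlement of a waiting player $i$ has rate $\asymp\lambda_i(w_i(z))/\beta$.*

(c) *The release of a calm player has rate $\asymp1$ if the player is alarmed, and rate $\asymp\theta$ otherwise.*

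(d) *Compound transitions, which change the components of two or more players, have total rate $O(\epsilon^2)$.*

*Proof.* Given the state and the measurements, players revise independently, each with probability at most $4\epsilon^2$. Given only the state, each revises with probability $O(\delta)$, by (2.1) and (3.5). This proves (d). It also shows that requiring all other players not to revise changes the probability of a given revision by a factor $1-O(\epsilon^2)$. Part (a) follows.

Let $\Sigma(z,h)$ be the event that the configuration is $z$ and the parity vector is $h$ or $\bar h$. This event persists until someone revises, so its exit rate is $O(1)$. For fixed $z$, these events are connected by single slips, which have rate $\gtrsim1$. By (A.2), they all have probability $\asymp\pi(z)$.

With probability $1-O(\epsilon)$, a period flips all parities and changes nothing else. Hence $h$ and $\bar h$ carry the same mass within $\Sigma(z,h)$, up to a factor $1+O(\epsilon)$. This remains true if a player's mood is also specified. In particular, every parity vector has conditional probability $\gtrsim1$ given $z$. Claim 3.1 with $s=\gamma$ now yields (b), because $\epsilon\Gamma^2\le\beta e^{-\beta}$.

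For (c), fix a calm player $i$ and an event $\Sigma=\Sigma(z,h)$, choosing the representative with $h_i=0$. Within $\Sigma$, player $i$ runs controls at parity $h$ and trials at parity $\bar h$. Let $q=\mu(m_i=1\mid\Sigma)$. Balancing the event $\Sigma\cap\{m_i=1\}$ gives (3.2), with each term on the left multiplied by $\frac12+O(\epsilon)$. Thus the formula for $q$ in (3.3) holds with
$$S=\frac1{k_i}\sum_ce^{\beta[U_i(c,x_{-i}(\bar h))-U_i(x(h))]}.$$

If $i$ is not alarmed, then $1/k_i\le S\le1$ for every such $\Sigma$, by (3.4). If $i$ is alarmed, then $S$ grows exponentially for at least one $\Sigma$. Here we use that $x(h)$ does not depend on $h_i$. Averaging over these events proves (c). □

For an equilibrium $a$, let $e_a$ be the configuration in which everyone is calm with baseline profile $a$.

**Claim 3.4.** *In a trap-free game, some $e_a$ can be reached from every configuration by steps, settlements, and releases of alarmed players.*

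*Proof.* Let $F$ be the face that fixes the calm players at their baselines. By steps, the other players can make the cell equal to any single profile of $F$. They can also make it any pair of profiles in $F$ that differ by 1 in one coordinate.

Suppose that $F$ is not sealed. Then some calm player is unsatisfied at a profile of $F$, or has different utilities at the two profiles of such a pair. Move to the corresponding cell. That player is alarmed there and can be released.

After at most $n$ releases, the face is sealed and so contains an equilibrium $a$. Bring all noncalm players to waiting at $a$, and let them settle. □

**Claim 3.5.** *If $G$ is interdependent, then for any two equilibria $a$ and $a'$,*
$$\pi(e_a)/\pi(e_{a'})\asymp e^{\gamma[W(a)-W(a')]}.$$

*Proof.* The *level* of a configuration is its number of calm players. Let $N_\ell$ be the mass of level $\ell$. Call a configuration *quiet* if no calm player is alarmed. By Claim 3.3, every total exit rate is $O(1)$, and that of a quiet configuration is $O(1/\beta)$.

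Some configuration has mass $\gtrsim1$. Releasing its calm players one at a time and applying (A.2) gives $N_0\gtrsim\theta^n$. The total flow along compound transitions is therefore
$$O(\epsilon^2)\lesssim\beta^{-n-2}N_0.\tag{3.6}$$
Let $D_\ell$ be the flow of releases out of level $\ell$. Balancing the set of levels at least $\ell$ gives
$$D_\ell\lesssim\zeta N_{\ell-1}/\beta+\beta^{-n-2}N_0.\tag{3.7}$$

Partition the quiet configurations into classes $Y(C,w)$ according to the calm set $C$ and the vector $w=(w_i(z))_{i\in C}$. We need two properties of these classes.

First, *a step between quiet configurations stays in the same class.* Of the two cells, the smaller is obtained from the larger by fixing one sliding coordinate. For every $h$, it contains one of the profiles $x(h)$ and $x(\bar h)$ of the larger cell. By (3.4), each calm player has the same maximum utility on both cells.

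Second, *if $0<|C|<n$, the flow out of $Y=Y(C,w)$ is $\gtrsim\pi(Y)/\beta$.* Take $z\in Y$ of largest mass. If no sequence of steps from $z$ left $Y$, every $i\in C$ would have utility $w_i$ throughout the face fixed by the calm players. This would contradict interdependence. So there is a shortest sequence of steps from $z$ that leaves $Y$. Steps have rate $\asymp1/\beta$, and exit rates in $Y$ are $O(1/\beta)$. By (A.2), the last configuration of this sequence that lies in $Y$ has mass $\gtrsim\pi(z)$. The final step carries the required flow.

We now show by induction on $\ell=0,\dots,n-1$ that
$$N_\ell\lesssim\zeta^\ell N_0,\qquad\pi(Y(C,w))\lesssim N_0\prod_{i\in C}\lambda_i(w_i)\quad\text{for }|C|=\ell.\tag{3.8}$$
The case $\ell=0$ is immediate. Let $\ell\ge1$, and let $V_\ell$ be the mass of the nonquiet configurations of level $\ell$. By Claim 3.3(c), (3.7), and the induction hypothesis,
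$$V_\ell\lesssim D_\ell\lesssim\zeta^{\ell+1}N_0.$$

By the first property, flow enters $Y=Y(C,w)$ in only four ways.

- A player $i\in C$ settles. The cell does not change, so the source lies in $Y(C\setminus\{i\},w_{-i})$. By induction, this flow is $\lesssim\beta^{-1}N_0\prod_{j\in C}\lambda_j(w_j)$.
- A step is made from a nonquiet configuration. This flow is $\lesssim V_\ell/\beta$.
- A player is released. This flow is at most $D_{\ell+1}$.
- A compound transition occurs. This flow is bounded by (3.6).

Comparing inflow with outflow, and using (3.7), we obtain
$$\pi(Y)\lesssim N_0\prod_{i\in C}\lambda_i(w_i)+\zeta^{\ell+1}N_0+\zeta N_\ell.\tag{3.9}$$
Sum over the classes of level $\ell$ and add $V_\ell$. This gives $N_\ell\lesssim\zeta^\ell N_0+\zeta N_\ell$. Since $\zeta\le\beta^{-1/2}$, the first bound in (3.8) follows. Moreover $\Gamma^{2\ell+1}\le\beta$, so
$$\zeta^{\ell+1}\le(\beta\Gamma)^{-\ell}\le\prod_{i\in C}\lambda_i(w_i).$$
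The second bound now follows from (3.9), completing the induction.

Fix an equilibrium $a$, and put $\Lambda(a)=\prod_i\lambda_i(U_i(a))$. By (3.5), $\Lambda(a)\ge\beta^{-n-1}$. The exit rate from $e_a$ is $\asymp\theta$. Apart from compound transitions, $e_a$ is entered only by settlements from quiet configurations with cell $\{a\}$. Thus (3.6) and (3.8) give
$$\theta\pi(e_a)\lesssim N_0\Lambda(a)/\beta.$$

For the reverse bound, note that the configurations of level 0 are quiet and connected by steps. Each therefore has mass $\gtrsim N_0$. Start with everyone waiting at $a$, and let the players settle one by one. All configurations on this path are quiet. Applying (A.2) along it gives $\theta\pi(e_a)\gtrsim N_0\Lambda(a)/\beta$.

Finally, $\Lambda(a)=e^{\gamma W(a)}\beta^{-n}\prod_iM_i(\gamma)$, and only the first factor depends on $a$. □

*Proof of Theorem 3.2.* The paths in Claim 3.4 use transitions of rate $\gtrsim\beta^{-3}$, while each $e_a$ has exit rate $O(\theta)$. Let $N$ be the number of configurations. By Lemma A.1, the configurations other than the $e_a$ have total mass $O(\theta\beta^{3N})$, which tends to zero. At $e_a$, the profile $a$ is played with probability at least $1-n\epsilon$. This proves (a).

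Under the hypotheses of (b), the game is trap-free by Proposition 2.1, so the same estimate holds. If there are inefficient equilibria, let $\Delta>0$ be their smallest shortfall in $W$. By Claim 3.5, their configurations have total mass $O(e^{-\gamma\Delta})$, with a constant independent of $\gamma$. This proves (b). □

### 3.3. Counter dynamics for arbitrary noise

Modify the three-bit dynamics as follows. Take $\gamma=0$ and $\beta$ a positive integer, and let $\varphi(y)=1/(1+e^{-y})$. Replace the mood by a position on a star that has a center and, for each action $c$, a leg of length $\beta$.

- After a trial of $c$, a player at the center or on leg $c$ moves one place outward on that leg, if possible, with probability $\epsilon\theta^{1/\beta}\varphi(y_i)$.
- After a control, a player moves one place inward, if possible, with probability $\epsilon\varphi(y_i)/k_i$.
- Release is allowed only at the tips, and a settling player starts at the center.

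The resulting automaton has $2k_i(k_i\beta+3)$ states.

**Theorem 3.4.** *Fix a trap-free game, an arbitrary law for the additive i.i.d. noise, and $p<1$. If $\beta$ is large enough, and $\epsilon$ is small enough given $\beta$, the counter dynamics $p$-learn the set of equilibria.*

*Proof.* The function $\Phi_i(u)=\mathbf E\,\varphi(u+\nu_i)$ is positive and strictly increasing. The chain is irreducible and aperiodic as before. Since $\gamma=0$, the treatment of parities and parts (a), (b), and (d) of Claim 3.3 need no assumption on the noise.

Fix $\beta$, a calm player $i$, and $\Sigma(z,h)$ with $h_i=0$. Let $q(c,j)$ be the conditional probability of position $j$ on leg $c$, where $j=0$ denotes the center. Balancing the part of this event in which the position is $j$ or beyond on leg $c$ gives
$$q(c,j-1)\,\theta^{1/\beta}\Phi_i\big(U_i(c,x_{-i}(\bar h))\big)=q(c,j)\,\Phi_i\big(U_i(x(h))\big)+O(\epsilon).$$
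As $\epsilon\to0$, the probabilities $q(c,j)$ therefore become proportional to $(\theta^{1/\beta}\rho_c)^j$, where
$$\rho_c=\Phi_i\big(U_i(c,x_{-i}(\bar h))\big)\big/\Phi_i\big(U_i(x(h))\big).$$

If $i$ is not alarmed, every $\rho_c\le1$, and the tips have limiting mass at most $k_i\theta$. If $i$ is alarmed, then $\rho_c>1$ for some $h$ and $c$. Since $\theta^{1/\beta}\to1$, the heaviest position for that $h$ is a tip once $\beta$ is large. Its mass is at least $1/(k_i\beta+1)$.

For small $\epsilon$, the release rates in these two cases are thus $O(\theta)$ and $\gtrsim1/\beta$. The proof of Theorem 3.2(a) applies unchanged. □

## 4. Lower bounds on memory

### 4.1. The number of states

The one-bit dynamics use the same automaton for all players with $k$ actions, and they work from every initial state. Among rules with these two properties, not one state can be saved when $k\ge3$.

**Theorem 4.1.** *For every $k\ge3$ there are $p<1$ and a finite family of weakly acyclic games, with $k$ actions per player, for which the following holds. No automaton with fewer than $2k$ states, used by all players, $p$-learns the set of equilibria in every game of the family. This is so even when payoffs are observed without noise.*

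The idea is that a player who is indifferent must still hold on to its action. We show that doing so with too few states forces some player to be much slower than the player it depends on. In a deep enough hierarchy, this requires more time scales than the automaton has.

Identify the actions with the integers modulo $k$. Given $v^-<v<v^+$, define a game $G(v^-,v,v^+)$ as follows.

The players are a *helper* and the vertices of a rooted tree of depth $4k$. Every vertex has a *target* action and a *type* $\tau\in\{+,-\}$. The root has target 0 and type $+$. Every vertex of depth less than $4k$ has $2k$ children, one for each combination of target and type. A vertex of type $\tau$ receives only the payoffs $v$ and $v^\tau$. We call the larger of these *high* and the smaller *low*.

- Consider a vertex whose parent has target $c$. If the parent plays $c$, the vertex receives $v$. If the parent plays $c+1$, its payoff is high exactly when it plays 0. If the parent plays anything else, its payoff is high exactly when it does not play 0.
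- If all nonroot vertices play their targets, the root's payoff is high exactly when it plays 0. Otherwise its payoff is high exactly when it plays the helper's action plus 1.
- The helper receives $v^+$ if it matches the root, and $v$ otherwise.

Siblings of the same type have the same payoff function, although their targets differ.

**Claim 4.1.** *This game is weakly acyclic. In its unique equilibrium, every vertex plays its target.*

*Proof.* If some nonroot vertex is off target, the root and the helper cannot both be satisfied. Otherwise they are both satisfied exactly when both play 0. In that case all other players are indifferent among their actions. This identifies the equilibrium.

To reach it, it suffices to put all nonroot vertices on target, since better replies by the root and the helper then finish the path. We stop the following construction as soon as this happens.

Until then, better replies by the root and the helper can bring the root to any action. A vertex can move from any nonzero action to 0 when its parent plays $c+1$. It can move from 0 to any other action when its parent plays $c+2$. By induction on depth, any vertex can be brought to any action by better replies involving only itself, its ancestors, and the helper. Put the vertices on target in order of decreasing depth. □

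By Ramsey's theorem there is an $L$ such that every coloring of the pairs in $\{1,\dots,L\}$ with $2^{2k}$ colors has a monochromatic triangle. Our family consists of the games with integers $1\le v^-<v<v^+\le L$.

Suppose that Theorem 4.1 fails for this family. Then there is a sequence of automata with fewer than $2k$ states that $p$-learn in all these games, with $p\to1$. In this subsection, limits and the symbols $O$ and $o$ refer to that sequence. Passing to subsequences, we keep the state set $Z$ and all finite choices fixed. We also assume that each of the finitely many quantities and ratios below converges in $[0,\infty]$.

Let
$$f_z(u)=\sum_a\sigma(z,a)\big(1-Q(z,a,u;z)\big)$$
be the probability of leaving $z$ when every action pays $u$. Color the pair $u<u'$ by the set $\{z:f_z(u)\le f_z(u')\}$. A monochromatic triangle $v^-<v<v^+$ satisfies
$$\min\{f_z(v^-),f_z(v^+)\}\le f_z(v)\quad\text{for all }z.\tag{4.1}$$
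From now on we work in the corresponding game.

Whatever the others do, a vertex of type $\tau$ leaves $z$ with probability at most
$$g_z^\tau=f_z(v)+f_z(v^\tau).$$
These numbers are eventually positive. Otherwise two vertices of type $\tau$ with different targets, both started in $z$, would use the same action distribution forever. That would force $p\le1/2$.

Let $\mu$ be a stationary distribution of the joint chain. Under $\mu$, the equilibrium is played with probability at least $p$. Call $z$ a *home* of action $b$ if $\sigma(z,b)\to1$. Say that vertex $j$ *occupies* $z$ if $\mu(z_j=z)$ has a positive limit. A vertex occupies only homes of its target. Hence every action has a home, and no state is a home of two actions.

For a vertex $j$ of type $\tau$, define
$$r_j=\min\{g_z^\tau:j\text{ occupies }z\}.$$

**Claim 4.2.** *Every nonleaf vertex $j$ has a child $i$ with $r_i=o(r_j)$.*

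*Proof.* Write $r=r_j$, and let $c$ be the target of $j$.

Suppose first that $r$ has a positive limit. Since $|Z|<2k$, some action $b$ has exactly one home $z$. With probability tending to one, a child with target $b$ is in $z$ and its parent plays $c$. It then leaves $z$ with probability $f_z(v)$. Stationarity forces $f_z(v)\to0$. By (4.1), $g_z^\tau\to0$ for some $\tau$, and the child with target $b$ and type $\tau$ has the required property.

Now suppose that $r\to0$ and that the claim fails. Call a state $z$ *$\tau$-slow* if $g_z^\tau=o(r)$. Then no child of type $\tau$ occupies a $\tau$-slow state.

*A common chain for siblings.* Let $z^*$ attain the minimum defining $r_j$, and let $v'$ be the payoff other than $v$ that $j$ can receive. Put
$$\omega(a)=\sigma(z^*,a)\min\{Q(z^*,a,v;z^*),\,Q(z^*,a,v';z^*)\}.$$
Then $\sum_a(\sigma(z^*,a)-\omega(a))\le r$. Thus $\sum_a\omega(a)\ge1-r$ and $\omega(c)\to1$.

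Let $P^\tau$ be the transition matrix of a child of type $\tau$ when the parent's action is drawn from the normalization of $\omega$. This matrix does not depend on the child's target. Define the stochastic matrix
$$R^\tau=r\sum_{t\ge0}(1-r)^t(P^\tau)^t.$$
Let $Z_b^\tau$ be the set of states $z$ for which the mass of $R^\tau(z,\cdot)$ on the homes of $b$ tends to one. For each $\tau$, the $k$ sets $Z_b^\tau$ are disjoint. We will prove that
$$|Z_b^+|+|Z_b^-|\ge4\quad\text{for every }b.\tag{4.2}$$
Summing over $b$ then gives $2|Z|\ge4k$, a contradiction.

*Three kinds of members.* Fix $b$ and $\tau$, let $i$ be the corresponding child, and write $P=P^\tau$ and $R=R^\tau$. Put $m(z)=\mu(z_i=z,\ z_j=z^*)$. Whatever the other players' states, the pair $(z,z^*)$ moves to $(z',z^*)$ with probability at least $(1-r)P(z,z')$. Stationarity therefore gives the coordinatewise inequality
$$m\ge(1-r)\,mP.\tag{4.3}$$
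Since $j$ occupies $z^*$, there is a state $x=x_b^\tau$ for which $m(x)$ has a positive limit. The child occupies $x$, so $x$ is a home of $b$ and is not $\tau$-slow.

(i) *Every $\tau$-slow home $z$ of $b$ belongs to $Z_b^\tau$.* Indeed, $P(z,z)\ge1-g_z^\tau$, so $R(z,z)\ge r/(r+g_z^\tau)\to1$.

(ii) *The state $x$ belongs to $Z_b^\tau$.* Let $z$ be a state that is not a home of $b$, so that $m(z)\to0$. Iterating (4.3) gives $(1-r)^tP^t(x,z)\le m(z)/m(x)$. Hence, for every positive integer $T$,
$$R(x,z)\le rT\,m(z)/m(x)+(1-r)^T.$$
With $T=\lceil\kappa/r\rceil$, the right side has limit $e^{-\kappa}$. Since $\kappa>0$ is arbitrary, $R(x,z)\to0$.

(iii) *If $f_x(v)$ is not $o(r)$, then $Z_b^\tau$ contains a state other than $x$ that is not $\tau$-slow.* Put $\eta=1-P(x,x)$. We have $\eta\ge\omega(c)f_x(v)$, so $r=O(\eta)$.

The child enters a $\tau$-slow state $z$ as often as it leaves it. Therefore
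$$m(x)(1-r)P(x,z)\le g_z^\tau=o(r).$$
It follows that $P(x,\cdot)$ puts mass $(1-o(1))\eta$ on states other than $x$ that are not $\tau$-slow.

Let $d(z)$ be the mass of $R(z,\cdot)$ outside the homes of $b$. Since $R=rI+(1-r)PR$ and $x$ is a home of $b$, we have $d(x)=(1-r)\sum_zP(x,z)d(z)$. Rearranging and using (ii) gives
$$(1-r)\sum_{z\ne x}P(x,z)d(z)\le(r+\eta)\,d(x)=o(\eta).$$
Thus $d(z)\to0$ for some $z\ne x$ that is not $\tau$-slow. This proves (iii).

*Counting.* Fix $b$, and count the pairs $(\tau,z)$ with $z\in Z_b^\tau$. By (ii), both $(+,x_b^+)$ and $(-,x_b^-)$ count. Each type $\tau$ supplies one more pair, as follows. Write $x=x_b^\tau$.

- If $f_x(v)$ is not $o(r)$, then (iii) supplies a pair $(\tau,z)$ in which $z\ne x$ is not $\tau$-slow.
- If $f_x(v)=o(r)$, then (4.1) shows that $x$ is slow for at least one type. It is not $\tau$-slow, so it is $(-\tau)$-slow. By (i), the pair $(-\tau,x)$ counts.

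In a pair of the last kind, the state is slow for the type listed in that pair. In all the other pairs it is not. The four pairs are therefore distinct, which proves (4.2). □

*Proof of Theorem 4.1.* Apply Claim 4.2 repeatedly, starting at the root. This gives $4k+1$ vertices whose numbers $r_j$ are eventually strictly decreasing. But each $r_j$ is one of the numbers $g_z^\tau$, and there are at most $2|Z|<4k$ of those. This contradiction proves the theorem. □

### 4.2. The condition on the noise

A state count independent of the payoffs requires some condition on the noise. Among symmetric log-concave laws, light tails are exactly the right condition. Sufficiency is Theorem 3.1. Necessity follows from the likelihood ratio argument of Hellman and Cover [8], which we adapt here.

**Proposition 4.2.** *Suppose that the noise has a symmetric log-concave density and is not light-tailed. For every $N$ and every $p>1/2$ there are two one-player, two-action games such that no automaton with at most $N$ states $p$-learns the equilibrium in both.*

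*Proof.* Write the density as $e^{-V}$, with $V$ even and convex. If $V$ took the value $+\infty$ or had unbounded slope, the noise would be light-tailed. So $V$ is Lipschitz, say with constant $\kappa$.

Consider the games with payoff vectors $(\alpha,0)$ and $(0,\alpha)$, where $\alpha>0$. The automaton's two transition matrices agree entry by entry within a factor $e^{\kappa\alpha}$. In particular, they have the same recurrent classes. Fix one such class.

By the Markov chain tree formula [6, Chapter 6, Lemma 3.1], the stationary probability of a state is proportional to a sum over the spanning trees directed toward that state. Each term is the product of the transition probabilities on the edges of the tree. The two stationary distributions on the class thus agree within a factor $e^{2N\kappa\alpha}$.

Learning in both games would require $p\le e^{2N\kappa\alpha}(1-p)$. This is false for small $\alpha$. □

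## 5. Illustrative examples

The routing game in [10, section 5] has 1000 drivers with four routes each. The noisy simulation there averages payoffs over phases of 500,000 periods. If the noise is Gaussian, of any variance, Corollary 3.3 gives the long-run equilibrium guarantee with eight states per driver. This compares memory only, not speed.

The following game, taken from [13, Figure 3], illustrates the larger class of games.

| | L | C | R |
|---|---|---|---|
| T | 1, 1 | 0, 1 | 0, 1 |
| M | 1, 0 | 1, 0 | 0, 1 |
| B | 1, 0 | 0, 1 | 1, 0 |

Its only equilibrium is $(T,L)$, and it is not generalized weakly acyclic [13]. Let two pairs of players play separate copies of it. The resulting four-player game is neither generalized weakly acyclic nor interdependent.

A sealed face of the four-player game is a product of sealed faces of the two copies. By Proposition 2.1, each factor contains an equilibrium. The game is therefore trap-free, and Theorem 3.2(a) applies with 24 states per player.

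## 6. Concluding remarks

For $k\ge3$, an automaton shared by all players needs exactly $2k$ states to learn equilibria of all weakly acyclic games from arbitrary initial states. Light-tailed additive noise does not raise this number. Two further bits extend the guarantee to trap-free games and select an efficient equilibrium in interdependent games that have an equilibrium.

The saving in memory relies on rare transitions, so convergence may be very slow. The cancellation of the noise also uses the assumption, shared with [10], that its law does not depend on the action profile. We leave open the exact number of states for $k=2$, for rules with a prescribed initial state or player-specific automata, and for trap-free games.

## Appendix. Background on stationary flows

Run a finite Markov chain in a stationary distribution of full support. Let $z_t$ be a function of its state, with law $\pi$. The process $z_t$ need not be Markov. For $z\ne z'$, define the *rate* and the *total exit rate* by
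$$r(z,z')=\delta^{-1}\Pr[z_{t+1}=z'\mid z_t=z],\qquad r(z)=\sum_{z'\ne z}r(z,z').$$
The *flow* from $z$ to $z'$ is $\pi(z)r(z,z')$. Since $z_t$ and $z_{t+1}$ have the same law, every set $Y$ is balanced:
$$\sum_{z\in Y,\ z'\notin Y}\pi(z)r(z,z')=\sum_{z\notin Y,\ z'\in Y}\pi(z)r(z,z').\tag{A.1}$$
Taking $Y=\{z'\}$ gives
$$\pi(z)r(z,z')\le\pi(z')r(z').\tag{A.2}$$

**Lemma A.1.** *Suppose that $z_t$ takes $N$ values, that $r(z)\le K$ for all $z$, and that $r(z)\le\eta$ on a set $E$. Suppose also that $E$ can be reached from every value by transitions of rate at least $\rho$, where $0<\rho\le K$. Then*
$$1-\pi(E)\le N\,\frac\eta K\Big(\frac K\rho\Big)^N.$$

*Proof.* For $z\notin E$, apply (A.2) along a shortest such path from $z$ to $E$. The last transition contributes a factor of at most $\eta/\rho$, and each earlier one a factor of at most $K/\rho$. The path has fewer than $N$ transitions, so $\pi(z)\le(\eta/K)(K/\rho)^N$. Sum over $z\notin E$. □
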